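\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\uN}{\underline N}
\newcommand{\oT}{\overline T}
\newcommand{\uI}{\underline I}
\newcommand{\um}{\underline m}
\newcommand{\hmu}{\hat\mu}
\newcommand{\sL}{\mathsf L}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp Thresholds for Tumor Elimination in a Reaction-Diffusion Model of Chemotherapy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
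We study the reaction-diffusion system of Morgan, Tang and Yin for normal, tumor and immune cells and a drug entering through the boundary, with an immune source bounded away from zero. When the injection rate tends to zero, we prove that the tumor decays exponentially as soon as the time average of an upper bound for its reproduction rate is below an explicit constant $R_*$. This constant is independent of the diffusion coefficients, the initial data and the treatment schedule. It is the best constant valid for all non-negative data, and the decay rate is also optimal. A sufficient condition of the same form holds for any bounded injection rate. For drug-free solutions we then find, at each time, the exact supremum of the tumor density over all admissible coefficients. For periodic schedules this gives a necessary and sufficient condition for uniform exponential decay. Finally, when normal cells are present and the injection decays, we determine the best pointwise bound on the reproduction rate that ensures elimination for all diffusion coefficients. It can be strictly smaller than the threshold of the model without diffusion.
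\end{abstract}

\section{Introduction}\label{sec1}

A basic question about any model of cancer therapy is how much the growth of a tumor has to be slowed before the tumor disappears. De Pillis and Radunskaya \cite{DR01,DR03}, building on \cite{KMTP94}, described normal cells $N$, tumor cells $T$, immune cells $I$ and a drug $U$ by the ODE model
\begin{align*}
N'&=r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\\
T'&=r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
I'&=s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I,\\
U'&=v-k_2U.
\end{align*}
A small tumor may stimulate the immune cells, while a large one may suppress them. The system can therefore be bistable, and linearization at the tumor-free state does not decide whether a given tumor is eliminated.

\medskip
Ansarizadeh, Singh and Richards \cite{ASR17} added diffusion in one space dimension. Yin \cite{Yin22} obtained well-posedness and sufficient conditions for elimination in any dimension. More recently, Liu and Yin \cite{LY26} proved well-posedness for a variant with Allee effects and compared pulsed schedules numerically.

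\medskip
The work closest to ours is that of Morgan, Tang and Yin \cite{MTY24}. In their model the diffusion is quasilinear, the immune cells also grow logistically, and the drug enters through the boundary. Their elimination theorem \cite[Theorem 2.7]{MTY24} assumes that the injection rate tends to zero and that $s$ and $I(\cdot,0)$ are bounded away from zero. It also assumes that $r_2\le R_0$ during a window of length $\xi$ in each treatment interval of length $\sL$. It asserts exponential decay of $T$ for sufficiently small $R_0$. The smallness constant in the proof depends on the solution. The proof also uses $r_2\le R_0$ outside the windows, and its last step takes $\sL$ large and $\xi$ close to $\sL$.

\medskip
In this paper we replace the smallness condition by an optimal one. Let $s\ge\beta>0$ and $r_2\le r(t)$, and let the injection rate tend to zero. Our main result, Theorem \ref{thm:main}, gives exponential decay of the tumor whenever
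\begin{equation}\label{intro}
\limsup_{t\to\infty}\frac1t\int_0^t r(\tau)\,d\tau<R_*:=\min_{0\le T<1/b_2}\frac{c_2J(T)}{1-b_2T},
\end{equation}
where $J(T)$ is an explicit root of a quadratic equation. No periodicity is needed, $r$ may be large for long periods, and $I(\cdot,0)$ may vanish. The same theorem gives a sufficient condition for injections that do not decay. Theorem \ref{thm:opt} shows that neither $R_*$ nor our decay rate can be improved in the class of all non-negative initial data, which is the class used in \cite{MTY24} and allows $N\equiv0$. It also shows that smallness of $r_2$ on short windows alone is not enough.

We then ask which diffusion coefficients favor the tumor most. For drug-free solutions, Theorem \ref{thm:worst} identifies the largest possible tumor density at each time with a component of the solution of three ODEs. For each periodic schedule this yields a necessary and sufficient condition for exponential decay that is uniform in the coefficients. When $N\not\equiv0$ and the injection decays, Theorem \ref{thm:normal} gives the optimal diffusion-independent threshold for $\limsup r(t)$. Example \ref{ex} shows that diffusion can sustain a tumor which the model without diffusion eliminates for all positive data.

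\medskip
Several of our tools are classical. The comparison system is of the type introduced by Conway and Smoller \cite{CS77}. Diffusion coefficients that are large except in thin layers were used to reduce parabolic equations to ODEs by Fusco \cite{Fus87} and by Carvalho and Pereira \cite{CP94}. Conditions on time averages are familiar for Lotka--Volterra systems \cite{AL00}, and diffusion is known to be able to reverse the outcome of a competition \cite{IMNY98}. The proofs rest on two further steps. Lemma \ref{lem:key} shows that oscillating schedules cannot lower the threshold $R_*$. A construction with nested compartments shows that the comparison system loses nothing, although the model itself need not be monotone.

\medskip
Section \ref{sec2} contains the model, the proof that \eqref{intro} is sufficient, and its optimality. Section \ref{sec3} treats the least favorable diffusion and the role of the normal cells. Section \ref{sec4} lists what remains open, and two technical lemmas are proved in the appendices.

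\section{The Mathematical Model and the Elimination Threshold}\label{sec2}

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary $S$ and outward normal $\nu$. The system of \cite{MTY24} is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
N_t-\nabla\cdot(d_1(x,t,N)\nabla N)&=F_1:=N\big(r_1(1-b_1N)-c_4T-a_3m\big),\\
T_t-\nabla\cdot(d_2(x,t,T)\nabla T)&=F_2:=T\big(r_2(1-b_2T)-c_2I-c_3N-a_2m\big),\\
I_t-\nabla\cdot(d_3(x,t,I)\nabla I)&=F_3:=s(x,t)+I\big(r_3(1-b_3I)-k_1-q(T)-a_1m\big),\\
U_t-\nabla\cdot(d_4(x,t,U)\nabla U)&=F_4:=-k_2U
\end{aligned}
\right.
\end{equation}
in $\Omega\times(0,\infty)$, where
\[
m=1-e^{-U},\qquad q(T)=c_1T-\frac{\rho T}{\alpha+T}.
\]
The rates $r_i$ and $k_2$ may depend on $(x,t,N,T,I,U)$. The initial data are $(N_0,T_0,I_0,U_0)$, and on $S\times(0,\infty)$ we impose
\begin{equation}\label{bc}
\partial_\nu N=\partial_\nu T=\partial_\nu I=0,\qquad d_4\partial_\nu U=v(x,t)H(N-a_0).
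\end{equation}
We always assume (H1)--(H3) below. Assumption (H4) is used only where stated.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item The functions $d_i,r_i,k_2$ are measurable in $(x,t)$, continuous in the unknowns and bounded on bounded sets. Moreover $d_i\ge\delta_0>0$ and $k_2\ge k_0>0$.
\item The constants $a_i,b_i,c_i,k_1,\alpha,\rho$ are positive, and $H:\mathbb R\to[0,1]$ is continuous. The functions $v$, $s$ and the initial data are non-negative, measurable and bounded.
\item There are constants $\beta,r_1^\pm,r_3^\pm>0$ and a bounded measurable function $r(t)$ such that
\[
s\ge\beta,\qquad r_i^-\le r_i\le r_i^+\quad(i=1,3),\qquad 0\le r_2\le r(t).
\]
\item $\|v(t)\|_{L^\infty(S)}\to0$ as $t\to\infty$.
\end{enumerate}

\begin{definition}
A solution is a non-negative quadruple $(N,T,I,U)$ that satisfies \eqref{sys}--\eqref{bc} in the weak sense, takes the initial data, and whose components $Z$ satisfy
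\[
Z\in L^2(0,\tilde t;H^1(\Omega))\cap L^\infty(\Omega\times(0,\tilde t)),\qquad Z_t\in L^2(0,\tilde t;H^1(\Omega)^*)\qquad\text{for all }\tilde t>0.
\]
It is called drug-free if $v=0$ and $U=0$.
\end{definition}

For existence under the hypotheses of \cite{MTY24}, see Theorem 2.3 there. Our decay results apply to every solution and do not use uniqueness. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, $z_+=\max\{z,0\}$, and
\[
\bar r=\limsup_{t\to\infty}\frac1t\int_0^tr\,d\tau,\qquad
\lambda(T)=\limsup_{t\to\infty}\frac1t\ln\|T(t)\|_\infty .
\]
Thus $\|T(t)\|_\infty\le C_\kappa e^{-\kappa t}$ for every $\kappa<-\lambda(T)$. To account for the drug, fix any measurable $\um(t)$ with $0\le\um(t)\le m(x,t)$, for instance $\um=0$, and put
\[
\mu=\limsup_{t\to\infty}\|m(t)\|_\infty\in[0,1],\qquad
\Lambda=\limsup_{t\to\infty}\frac1t\int_0^t(r-a_2\um)\,d\tau\le\bar r .
\]

We now define the threshold. The function $q$ is convex and $q(0)=0$, so $\gamma:=q_+$ is non-decreasing on $[0,\infty)$. For $i=1,3$, let $\hat r_i(z)=r_i^-$ if $z\le1/b_i$ and $\hat r_i(z)=r_i^+$ otherwise. Set
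\[
g_i(z)=\hat r_i(z)(1-b_iz)=\min_{r_i^-\le\theta\le r_i^+}\theta(1-b_iz),\qquad
\Gamma(z)=\frac\beta z+g_3(z)-k_1 .
\]
Then $\Gamma$ is a decreasing bijection from $(0,\infty)$ onto $\mathbb R$. For $\hmu\ge0$ define
\begin{equation}\label{Rstar}
J_{\hmu}(T)=\Gamma^{-1}\big(\gamma(T)+a_1\hmu\big),\qquad
R_*(\hmu)=\min_{0\le T<1/b_2}\frac{c_2J_{\hmu}(T)}{1-b_2T}.
\end{equation}
Since $J_{\hmu}(T)$ is positive and jointly continuous, the minimum is attained and is continuous in $\hmu$. Also $0<R_*(\hmu)\le c_2J_{\hmu}(0)$. We abbreviate
\[
J=J_0,\qquad I_*=J(0),\qquad R_*=R_*(0),\qquad W(T)=\frac1{b_1}\Big(1-\frac{c_4T}{r_1^-}\Big)_+ ,
\]
and we put $N_*=1/b_1$ if $N_0\not\equiv0$ and $N_*=0$ if $N_0\equiv0$. When $r_3^-=r_3^+=r_3$,
\[
J(T)=\frac{A+\sqrt{A^2+4\beta b_3r_3}}{2b_3r_3},\qquad A=r_3-k_1-\gamma(T).
\]
In general, $J(T)$ is the smaller of the two values obtained from $r_3^-$ and $r_3^+$.

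\subsection{Comparison estimates}

The first lemma controls the drug. Its proof is in Appendix \ref{appA}.

\begin{lemma}\label{lem:drug}
There is $C_0=C_0(\Omega,\delta_0,k_0)$ such that every solution satisfies
\[
\|U(t)\|_\infty\le e^{-k_0(t-t_0)}\|U(t_0)\|_\infty+C_0\|v\|_{L^\infty(S\times(t_0,\infty))},\qquad t\ge t_0\ge0 .
\]
In particular $\mu\le C_0\limsup_{t\to\infty}\|v(t)\|_{L^\infty(S)}$, and {\rm(H4)} implies $\mu=0$.
\end{lemma}

For a constant $\hmu\ge0$, consider the system
\begin{equation}\label{env}
\left\{
\begin{aligned}
\uN'&=\uN\big(g_1(\uN)-c_4\oT-a_3\hmu\big),\\
\oT'&=\oT\big(r(t)(1-b_2\oT)_+-c_2\uI-c_3\uN-a_2\um(t)\big),\\
\uI'&=\beta+\uI\big(g_3(\uI)-k_1-\gamma(\oT)-a_1\hmu\big).
\end{aligned}
\right.
\end{equation}
Its solutions with non-negative data are global, non-negative and bounded. Note that $\gamma$ replaces $q$, so the suppression of the immune cells is kept and their stimulation is dropped.

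\begin{lemma}\label{lem:comp}
Suppose that $m\le\hmu$ for $t\ge t_0$, and let $(\uN,\oT,\uI)$ be a non-negative solution of \eqref{env}. If
\begin{equation}\label{order}
N\ge\uN,\qquad T\le\oT,\qquad I\ge\uI\qquad\text{a.e. in }\Omega
\end{equation}
at $t=t_0$, then \eqref{order} holds for all $t\ge t_0$. The same is true when $(N,T,I)$ is a second non-negative solution of \eqref{env}.
\end{lemma}

\begin{proof}
Let $f_1,f_2,f_3$ be the right-hand sides of \eqref{env}. They are Lipschitz on bounded sets, uniformly in $t$. Evaluated at $(t,N,T,I)$, they satisfy $F_1\ge f_1$, $F_2\le f_2$ and $F_3\ge f_3$. Put
\[
e_1=(\uN-N)_+,\qquad e_2=(T-\oT)_+,\qquad e_3=(\uI-I)_+ ,
\]
and work on a bounded time interval. Since $f_2$ is non-increasing in $N$ and $I$,
\[
F_2-\oT'\le f_2(t,N,T,I)-f_2(t,\uN,\oT,\uI)\le C(e_1+e_2+e_3)\quad\text{on }\{e_2>0\}.
\]
Test the equation for $T-\oT$ with $e_2$. The diffusion term is non-negative because $\oT$ does not depend on $x$. Hence $\frac{d}{dt}\|e_2\|_2^2\le C\sum_i\|e_i\|_2^2$. The functions $f_1(N,T)$ and $f_3(T,I)$ are non-increasing in $T$, so the same inequality holds for $e_1$ and $e_3$. Gronwall's lemma gives $e_1=e_2=e_3=0$. The proof for two solutions of \eqref{env} is identical.
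\end{proof}

The same test function compares a single component with the solution of a scalar ODE. We call this \emph{scalar comparison}. It gives, for example, $T\le\max\{\|T_0\|_\infty,1/b_2\}$.

\begin{lemma}\label{lem:asym}
Let $T^\infty=\limsup_{t\to\infty}\|T(t)\|_\infty$.
\begin{enumerate}[label={\rm(\alph*)}]
\item $\liminf_{t\to\infty}\essinf_\Omega I(t)\ge J_\mu(T^\infty)$.
\item If $N_0\not\equiv0$, then $\inf_\Omega N(t)>0$ for every $t>0$. If also $\mu=0$, then $\liminf_{t\to\infty}\inf_\Omega N(t)\ge W(T^\infty)$.
\item If $T^\infty=0$, then $\lambda(T)\le\Lambda-c_2J_\mu(0)$. If also $\mu=0$, then $\lambda(T)\le\bar r-c_2I_*-c_3N_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\eps>0$, choose $t_0>0$ such that $T\le T^\infty+\eps$ and $m\le\mu+\eps$ for $t\ge t_0$.

(a) By scalar comparison, $I$ lies above the solution of
\[
z'=\beta+z\big(g_3(z)-k_1-\gamma(T^\infty+\eps)-a_1(\mu+\eps)\big),\qquad z(t_0)=0.
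\]
This solution tends to $J_{\mu+\eps}(T^\infty+\eps)$. Let $\eps\to0$.

(b) The function $N$ solves a linear equation $N_t=\nabla\cdot(d\nabla N)+cN$ with zero flux, where $d\ge\delta_0$ and $c$ are bounded on bounded time intervals. Flatten $S$ locally by a map $(x',x_n)\mapsto(x',x_n-\psi(x'))$ and reflect evenly. This extends $N$ across $S$ as a non-negative weak solution of a uniformly parabolic equation in divergence form with bounded measurable coefficients. Such solutions are continuous and satisfy the parabolic Harnack inequality \cite{AS67}: the supremum over an interior cylinder is at most a constant times the infimum over a later one. By a chain of cylinders, a zero of $N$ in $\overline\Omega\times\{t\}$ would force $N=0$ on $\Omega\times(0,t)$, and hence $N_0\equiv0$. This proves positivity.

If $\mu=0$, compare $N$ with the solution of
\[
z'=z\big(g_1(z)-c_4(T^\infty+\eps)-a_3\eps\big),\qquad z(t_0)=\inf_\Omega N(t_0)>0.
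\]
It tends to $W(T^\infty+\eps+a_3\eps/c_4)$, and we let $\eps\to0$.

(c) By (a), $F_2\le(r-a_2\um-c_2J_\mu(0)+\eps)T$ for large $t$. If $\mu=0$, then (a) and (b) give $F_2\le(r-c_2I_*-c_3N_*+\eps)T$ for large $t$. Both claims follow by scalar comparison.
\end{proof}

\subsection{Stability analysis}

While $0<\oT<1/b_2$, we use the variable $w=\ln\big(b_2\oT/(1-b_2\oT)\big)$. It satisfies
\begin{equation}\label{w}
w'=r(t)-\frac{c_2\uI+c_3\uN+a_2\um}{1-b_2\oT},\qquad \frac1{1-b_2\oT}=1+e^w .
\end{equation}
The schedule $r$ now enters additively. If $\uI$ were always at its equilibrium value $J_{\hmu}(\oT)$, the immune term would be at least $R_*(\hmu)$. The next lemma shows that the lag of $\uI$ behind this value costs only the derivative of a bounded function. That function is a storage function in the sense of Willems \cite{Wil72}. Define
\[
D(z)=\beta+b_3\hat r_3(z)z^2,\qquad G(z)=\int_0^z\frac{dy}{D(y)},\qquad\text{so that}\quad 0\le G\le\frac{\pi}{2\sqrt{\beta b_3r_3^-}} .
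\]

\begin{lemma}\label{lem:key}
On any time interval where a solution of \eqref{env} satisfies $0\le\oT<1/b_2$ and $\uI>0$,
\[
\frac{c_2\uI}{1-b_2\oT}\ge R_*(\hmu)\Big(1-\frac{d}{dt}G(\uI)\Big)\qquad\text{for a.e. }t.
\]
\end{lemma}

\begin{proof}
Write $z=\uI$ and $\zeta=R_*(\hmu)(1-b_2\oT)/c_2>0$. By \eqref{Rstar} we have $\zeta\le J_{\hmu}(\oT)$, and so $\gamma(\oT)+a_1\hmu\le\Gamma(\zeta)$. Since $g_3(\zeta)\le\hat r_3(z)(1-b_3\zeta)$, we obtain
\[
z'\ge z\big(\Gamma(z)-\Gamma(\zeta)\big)\ge\beta\Big(1-\frac z\zeta\Big)+b_3\hat r_3(z)\,z(\zeta-z).
\]
For all $z,\zeta>0$,
\begin{equation}\label{square}
z(\zeta-z)-z^2\Big(1-\frac z\zeta\Big)=\frac{z(\zeta-z)^2}{\zeta}\ge0 .
\end{equation}
Therefore $z'\ge D(z)(1-z/\zeta)$, that is, $z/\zeta\ge1-\frac{d}{dt}G(z)$. Multiply by $R_*(\hmu)$.
\end{proof}

The following theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
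Assume {\rm(H1)--(H3)}, and let $(N,T,I,U)$ be any solution.
\begin{enumerate}[label={\rm(\alph*)}]
\item If {\rm(H4)} holds and $\bar r<R_*$, then
\begin{equation}\label{rate}
\lambda(T)\le\bar r-c_2I_*-c_3N_*<0 .
\end{equation}
\item For an arbitrary bounded injection rate, $\Lambda<R_*(\mu)$ implies $\lambda(T)\le\Lambda-c_2J_\mu(0)<0$. In particular, $\bar r<R_*(1)$ gives exponential decay for every $v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\Lambda<R_*(\mu)$. By Lemma \ref{lem:drug}, this covers case (a) as well. In view of Lemma \ref{lem:asym}(c) and $R_*(\mu)\le c_2J_\mu(0)$, it suffices to show that $\|T(t)\|_\infty\to0$.

Choose $\hmu>\mu$ with $\Lambda<R:=R_*(\hmu)$, and $t_0$ with $m\le\hmu$ for $t\ge t_0$. Solve \eqref{env} with data $(0,M,0)$ at $t_0$, where $M>\|T(t_0)\|_\infty$. Lemma \ref{lem:comp} gives $T\le\oT$.

The solution of \eqref{env} is bounded, so $\uI'\ge\beta-C\uI$. Hence $\uI\ge c>0$ for $t\ge t_0+1$. For these times, $\oT'\le-c_2c\,\oT$ whenever $\oT\ge1/b_2$. Thus there is $t_1\ge t_0+1$ such that $0<\oT<1/b_2$ on $[t_1,\infty)$. By \eqref{w} and Lemma \ref{lem:key},
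\[
\frac{d}{dt}\big(w-R\,G(\uI)\big)\le r-a_2\um-R\qquad\text{for a.e. }t\ge t_1 .
\]
Integration gives
\begin{equation}\label{west}
\ln\big(b_2\oT(t)\big)\le w(t)\le w(t_1)+\frac{\pi R}{2\sqrt{\beta b_3r_3^-}}+\int_{t_1}^t(r-a_2\um-R)\,d\tau .
\end{equation}
The right-hand side tends to $-\infty$ because $\Lambda<R$. The last claim of (b) holds because $\mu\le1$ and $R_*(\cdot)$ is decreasing.
\end{proof}

For the treatment windows of \cite{MTY24} we obtain the following explicit condition.

\begin{corollary}\label{cor:window}
Assume {\rm(H1)--(H4)}, and let $0<\xi<\sL$. Suppose that $r_2\le R_1$ at all times, and that $r_2\le R_0$ on $(j\sL-\xi,j\sL)$ for all large $j\in\mathbb N$. If
\begin{equation}\label{window}
\frac{\xi}{\sL}R_0+\Big(1-\frac{\xi}{\sL}\Big)R_1<R_*,
\end{equation}
then \eqref{rate} holds, with $\bar r$ equal to the left-hand side of \eqref{window}.
\end{corollary}

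\begin{proof}
Apply Theorem \ref{thm:main}(a) with $r=R_0$ on these windows and $r=R_1$ elsewhere.
\end{proof}

\subsection{Optimality of the threshold and of the rate}

\begin{theorem}\label{thm:opt}
Fix the constants in {\rm(H2)--(H3)} and the function $r$. In each of the following cases there is a drug-free, spatially constant solution with the stated property. It has $s=\beta$, $r_2=r(t)$, constant rates $r_1,r_3$ obeying {\rm(H3)}, and $T_0,I_0>0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item If $\bar r<R_*$, then $\lambda(T)=\bar r-c_2I_*-c_3N_*$. Here $N_0\ge0$ is any constant.
\item If $\bar r>c_2I_*+c_3N_*$, then $T\not\to0$. Again $N_0\ge0$ is any constant.
\item If $r\equiv R_*$, then $T$ does not decay exponentially. Here $N_0=0$.
\item If $r$ is $\sL$-periodic, $\bar r>R_*$ and $2\sL\bar r<\ln(\bar r/R_*)$, then $T\not\to0$. Here $N_0=0$. This case includes every constant $r>R_*$.
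\end{enumerate}
\end{theorem}

\begin{proof}
Take $r_1=r_1^-$ and, to begin with, $r_3=\hat r_3(I_*)$. Since $\Gamma(I_*)=0$, the third equation reads
\[
I'=-(I-I_*)(\beta/I_*+r_3b_3I)-q(T)I.
\]
Consequently
\begin{equation}\label{Iconv}
\frac{d}{dt}|I-I_*|\le-\frac{\beta}{I_*}|I-I_*|+CT .
\end{equation}
If $T\to0$, then $I\to I_*$, and the logistic equation for $N$ gives $N\to N_*$. Hence $(\ln T)'=r-c_2I_*-c_3N_*+o(1)$, and so $\lambda(T)=\bar r-c_2I_*-c_3N_*$. This proves (b) by contradiction. Together with Theorem \ref{thm:main}, it also proves (a).

Suppose next that $R_*=c_2I_*$. Then (d) follows from (b). In case (c), exponential decay of $T$ would imply exponential decay of $I-I_*$ by \eqref{Iconv}. Then $(\ln T)'=-R_*b_2T-c_2(I-I_*)$ would be integrable, which contradicts $T\to0$.

Finally, suppose that $R_*<c_2I_*$, and let $T_*$ attain the minimum defining $R_*$. Then $J(T_*)<I_*$, so $\gamma(T_*)>0$. Thus $T_*>0$ and $q=\gamma$ on $[T_*,\infty)$. Now take $r_3=\hat r_3(J(T_*))$. For $r\equiv R_*$ the point $(0,T_*,J(T_*))$ is an equilibrium, which proves (c).

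For (d), put $w=\ln(b_2T/(1-b_2T))$, and let $w_*$ be its value at $T_*$. Define
\[
\eta=\ln(\bar r/R_*),\qquad \underline w(t)=w_*+\frac\eta2+\int_0^t(r-\bar r)\,d\tau .
\]
The integral has modulus at most $\sL\bar r<\eta/2$, so $w_*<\underline w<w_*+\eta$. Since $c_2J(T_*)(1+e^{w_*})=R_*$, it follows that
\begin{equation}\label{strict}
c_2J(T_*)(1+e^{\underline w})<e^\eta R_*=\bar r .
\end{equation}
Start from $I(0)=J(T_*)$ and $w(0)>\underline w(0)$. As long as $w\ge\underline w$, we have $q(T)\ge q(T_*)$, and hence $I\le J(T_*)$. During this time
\[
(w-\underline w)'\ge\bar r-c_2J(T_*)(1+e^w).
\]
By \eqref{strict}, the right-hand side would be positive near a first zero of $w-\underline w$. So there is no such zero, and $T>T_*$ for all $t$.
\end{proof}

\begin{remark}
By (d), the constant in \eqref{window} cannot be increased. If $R_*=c_2I_*$, then by (b) it is sharp for every single $\sL$ and $\xi$. This happens, for example, when $\rho\ge c_1(\alpha+1/b_2)$, because then $\gamma=0$ on $[0,1/b_2]$.

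In \cite{MTY24} the letter $R_0$ denotes both the bound on the windows and a bound for all $r_i$ at all times. Read in this way, Theorem 2.7 there follows from the case $R_1=R_0$ of Corollary \ref{cor:window}. Indeed, $R_*$ stays away from zero for $r_3^+\le1$, since then $\Gamma(z)\ge\beta/z-b_3z-k_1$. If the two bounds are regarded as independent, a restriction on $R_1$ is unavoidable. When $(1-\xi/\sL)R_1>c_2I_*+c_3/b_1$, part (b) gives a surviving tumor with $N_0,T_0,I_0>0$, however small $R_0$ is.
\end{remark}

\section{The least favorable diffusion}\label{sec3}

System \eqref{env} ignores the stimulation of the immune cells by the tumor. We now show that suitable diffusion coefficients do remove this stimulation. The tumor is confined to a small region, while the immune cells are mixed over a much larger one.

All solutions constructed in this section are drug-free, with $s=\beta$ and with rates $r_i$ depending only on $t$. We write $Z=(N,T,I)$ and $F=(F_1,F_2,F_3)=F(t,Z)$. Fix a box
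\[
\mathcal K=[0,M_1]\times[0,1/b_2]\times[0,M_3],
\]
where $M_1\ge1/b_1$ and $M_3$ is so large that $F_3<0$ on the face $I=M_3$.

Fix a point $x_0\in\Omega$ if $n\ge2$, and let $x_0$ be an endpoint of $\Omega$ if $n=1$. A \emph{core} is a set $B=\{x\in\Omega:|x-x_0|<\ell\}$, where $\ell<\operatorname{dist}(x_0,S)$ if $n\ge2$ and $\ell<|\Omega|$ if $n=1$. Then $B$ and $\Omega\setminus\overline B$ are connected Lipschitz domains. Let $P_B$ be the orthogonal projection in $L^2(\Omega)$ that replaces a function by its means over these two sets. For $k>2/\ell$, put
\[
\Sigma_k=\{x\in\Omega:\ell-1/k<|x-x_0|<\ell\},\qquad
d_B^k=\begin{cases}k^{-2}&\text{in }\Sigma_k,\\ k&\text{in }\Omega\setminus\Sigma_k.\end{cases}
\]
We also let $P_\emptyset$ be the mean over $\Omega$, and $d^k_\emptyset\equiv k$. The next lemma is a version of the reduction in \cite{Fus87,CP94}. It is proved in Appendix \ref{appB}.

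\begin{lemma}\label{lem:cell}
Let each of $B^1,B^2,B^3$ be a core or empty, and let $P=(P_{B^1},P_{B^2},P_{B^3})$. For measurable $Z^0:\Omega\to\mathcal K$, let $Z^k$ be the drug-free solution with $d_i=d^k_{B^i}$ and $Z^k(t_0)=Z^0$. Let $Y$ solve the finite-dimensional system
\begin{equation}\label{cell}
Y'=PF(t,Y),\qquad Y(t_0)=PZ^0 .
\end{equation}
Then $Z^k$ and $Y$ take values in $\mathcal K$, and for each $t>t_0$,
\[
\sup_{Z^0}\|Z^k(t)-Y(t)\|_2\to0\qquad\text{as }k\to\infty .
\]
\end{lemma}

\subsection{The exact bound for a given schedule}

In this subsection the constants in (H2)--(H3) and the function $r$ are fixed. Coefficients are called \emph{admissible} if they satisfy (H1)--(H3) with these data. The constant $\delta_0>0$ may vary from one choice of coefficients to another.

\begin{theorem}\label{thm:worst}
Let $N^0,I^0\ge0$ and $0\le T^0\le1/b_2$ be constants. Let $(\uN,\oT,\uI)$ solve \eqref{env} with $\hmu=0$, $\um=0$ and data $(N^0,T^0,I^0)$ at $t=0$. Then for every $t_*>0$,
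\[
\sup\|T(t_*)\|_\infty=\oT(t_*).
\]
The supremum is taken over all admissible coefficients and all drug-free solutions with $N_0\ge N^0$, $T_0\le T^0$ and $I_0\ge I^0$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:comp} gives the inequality $\le$. For the converse, take
\[
r_1=\hat r_1(\uN(t)),\qquad r_2=r(t),\qquad r_3=\hat r_3(\uI(t)),
\]
and choose $\mathcal K$ containing $(N^0,T^0,I^0)$. Let $M\in\mathbb N$, $h=t_*/M$ and $t_j=jh$. For small $\eps\in(0,1/2)$, choose cores $B_0\supset\dots\supset B_M$ with $|B_j|=\eps^{j+1}|\Omega|$. The initial data are $Z_0=(N^0,T^0\mathbf 1_{B_0},I^0)$. All constants below are independent of $\eps$ and $h$.

\emph{Step 1: the compartments.} Put $\sigma_j=1$ if $q(\oT(t_{j-1}))>0$, and $\sigma_j=0$ otherwise. Since $q(\oT(t))$ is Lipschitz in $t$,
\begin{equation}\label{sigma}
\gamma(\oT)=\sigma_jq(\oT)+O(h)\qquad\text{on }(t_{j-1},t_j).
\end{equation}
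On this interval we use the projection
\[
P^j=\begin{cases}(P_{B_j},P_{B_j},P_{B_j})&\text{if }\sigma_j=1,\\ (P_{B_j},P_{B_j},P_{B_{j-1}})&\text{if }\sigma_j=0.\end{cases}
\]
Define $Y$ successively by $Y'=P^jF(t,Y)$ and $Y(t_{j-1}+)=P^jY(t_{j-1}-)$, starting from $Y(0-)=Z_0$.

During the $j$th interval all components of $Y$ are constant on $B_j$. Call this value $X(t)\in\mathcal K$. The function $Y(t_{j-1}-)$ is constant on $B_{j-1}$, so $P^j$ does not change its value on $B_j$. Hence $X$ is continuous and $X(0)=(N^0,T^0,I^0)$.

\emph{Step 2: the equations for $X$.} The projections preserve integrals, and $F_2\le r(t)T$. Therefore $\int_\Omega Y_2\,dx\le C\eps$ on $(0,t_*)$. During the $j$th interval, $Y_2$ is constant on $\Omega\setminus B_j$, a set of measure at least $|\Omega|/2$. So $0\le Y_2\le C\eps$ there. Since $|B_j|=\eps|B_{j-1}|$, the mean of $q(Y_2)$ over $B_{j-1}$ is $O(\eps)$. If $\sigma_j=0$, then $Y_3$ is constant on $B_{j-1}$, and this mean is what enters its equation. For both values of $\sigma_j$ we thus get
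\begin{gather*}
X_1'=F_1(t,X),\qquad X_2'=F_2(t,X),\\
X_3'=\beta+X_3\big(r_3(t)(1-b_3X_3)-k_1-\sigma_jq(X_2)\big)+O(\eps).
\end{gather*}
By the choice of the rates, by $\oT\le1/b_2$ and by \eqref{sigma}, the triple $(\uN,\oT,\uI)$ solves the same equations with $O(h)$ in place of $O(\eps)$. Gronwall's lemma gives
\[
|X_2(t_*)-\oT(t_*)|\le C(\eps+h).
\]

\emph{Step 3: return to the PDE.} Fix $\eps$ and $h$. On $(t_{j-1},t_j)$, use the diffusion coefficients that Lemma \ref{lem:cell} associates with $P^j$. Set $d_4=1$, and $d_i=1$ for $t>t_*$. These coefficients are admissible. Let $Z^k$ be the resulting solution with data $Z_0$.

The convergence in Lemma \ref{lem:cell} is uniform in the data, and solutions of \eqref{cell} depend continuously on their data. By induction on $j$, we obtain $Z^k(t_j)\to Y(t_j-)$ in $L^2(\Omega)$. Taking the mean over $B_M$ gives
\[
\liminf_{k\to\infty}\|T^k(t_*)\|_\infty\ge X_2(t_*)\ge\oT(t_*)-C(\eps+h).
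\]
Now let $\eps,h\to0$.
\end{proof}

The next result settles uniform elimination for each periodic schedule. In particular it covers each fixed choice of $\sL,\xi,R_0,R_1$ in Corollary \ref{cor:window}.

\begin{corollary}\label{cor:per}
Let $r$ be $\sL$-periodic. The following are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item There are $C,\kappa>0$ such that $\|T(t)\|_\infty\le Ce^{-\kappa t}$ for all $t\ge0$, all admissible coefficients and all drug-free solutions with $T_0\le1/b_2$.
\item We have $\bar r<c_2I_*$, and the planar system
\begin{equation}\label{planar}
\oT'=\oT\big(r(t)(1-b_2\oT)-c_2\uI\big),\qquad \uI'=\beta+\uI\big(g_3(\uI)-k_1-\gamma(\oT)\big)
\end{equation}
has no $\sL$-periodic solution with $0<\oT\le1/b_2$ and $\uI>0$.
\end{enumerate}
When they hold, \eqref{rate} is true for every solution satisfying {\rm(H1)--(H4)}.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:worst}, (i) holds if and only if $\oT$ decays exponentially for the solution of \eqref{planar} with data $(1/b_2,0)$.

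Assume (i). By Lemma \ref{lem:comp}, this $\oT$ lies above the first component of any periodic solution as in (ii). So there is no such solution. Since $g_3$ is decreasing, \eqref{Iconv} also holds for \eqref{planar}. Thus $\uI-I_*$ decays exponentially, and $\ln\oT(t)=(\bar r-c_2I_*)t+O(1)$. This forces $\bar r<c_2I_*$.

Assume (ii), and consider \eqref{env} with $\uN=0$ and $\um=0$. Its non-negative periodic solutions satisfy $\oT\le1/b_2$ and $0<\uI\le I_*$. We claim that for all small $\hmu\ge0$, every such $\sL$-periodic solution has $\oT\equiv0$. Otherwise there are $\sL$-periodic solutions with $\oT>0$ along a sequence $\hmu\to0$. Each of them satisfies
\[
\int_0^{\sL}\big(r(1-b_2\oT)-c_2\uI\big)\,dt=0 .
\]
By the Arzel\`a--Ascoli theorem, a subsequence converges to an $\sL$-periodic solution of \eqref{planar} that satisfies the same identity. By (ii), the limit is $(0,I_*)$. Then $\bar r=c_2I_*$, a contradiction.

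Fix such a small $\hmu$, and start at any time $t_0$ from $(\oT,\uI)=(M,0)$ with $M\ge1/b_2$. We use the usual monotone iteration for periodic competitive systems \cite{dMS81}. Since $\oT(t_0+\sL)\le M$ and $\uI(t_0+\sL)\ge0$, Lemma \ref{lem:comp} shows that $\oT(t_0+j\sL)$ is non-increasing in $j$ and $\uI(t_0+j\sL)$ is non-decreasing. The solution therefore approaches an $\sL$-periodic one, and so $\oT\to0$.

For $\hmu=0$ it follows that $\uI\to I_*$. Then $\oT$ decays exponentially, which gives (i). For a solution satisfying (H4), take a small $\hmu>0$ and then $t_0$ and $M$ large. Lemmas \ref{lem:drug} and \ref{lem:comp} give $\|T(t)\|_\infty\to0$, and Lemma \ref{lem:asym}(c) gives \eqref{rate}.
\end{proof}

\subsection{The threshold in the presence of normal cells}

The examples in Theorem \ref{thm:opt}(c),(d) have no normal cells. When $N_0\not\equiv0$, competition helps to remove the tumor. Define
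\[
R^\sharp=\min_{0\le T<1/b_2}\frac{c_2J(T)+c_3W(T)}{1-b_2T},\qquad\text{so that}\quad R_*\le R^\sharp\le c_2I_*+\frac{c_3}{b_1}.
\]

\begin{theorem}\label{thm:normal}
Assume {\rm(H1)--(H4)} and $N_0\not\equiv0$. Then \eqref{rate} holds under either of the following conditions:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\limsup_{t\to\infty}r(t)<R^\sharp$;
\item $c_4\le b_2r_1^-$ and $\bar r<R_*+c_3/b_1$.
\end{enumerate}
Conversely, let $r\equiv R>R^\sharp$. Then there are constant rates and time-independent diffusion coefficients $d_i(x)$ satisfying {\rm(H1)--(H3)}, and a drug-free solution with $N_0,T_0,I_0$ bounded away from zero, such that $\|T(t)\|_\infty\not\to0$.
\end{theorem}

Thus (a) is optimal for all parameters. Condition (b) is optimal if $c_4=b_2r_1^-$, or if $c_4\le b_2r_1^-$ and $R_*=c_2I_*$, because in both cases $R^\sharp=R_*+c_3/b_1$.

\begin{proof}
Both (a) and (b) imply $\bar r<c_2I_*+c_3/b_1$. By Lemma \ref{lem:asym}(c), it is enough to prove $T^\infty=0$.

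\emph{Case} (a). Fix $R$ with $\limsup r(t)<R<R^\sharp$, and put $K=c_2J(T^\infty)+c_3W(T^\infty)>0$. For $0<\eps<K$, Lemma \ref{lem:asym} gives
\[
F_2\le T\big(R(1-b_2T)_+-K+\eps\big)\qquad\text{for large }t.
\]
Scalar comparison and $\eps\to0$ yield $b_2T^\infty\le(1-K/R)_+$. If $T^\infty>0$, this means $R(1-b_2T^\infty)\ge K$, which contradicts $R<R^\sharp$.

\emph{Case} (b). Repeat the proof of Theorem \ref{thm:main} with $\um=0$ and a small $\hmu\in(0,1]$. By Lemma \ref{lem:asym}(b), we may now start from $0<\uN(t_0)\le1/b_1$. Then $u=b_1\uN$ stays in $(0,1]$.

Eventually $\oT<1/b_2$ and $\uI\ge c:=J_1(1/b_2)/2$. Put $y=1+e^w$. By \eqref{w}, $w'\le\sup r-c_2cy$. Hence eventually $y\le y_0:=2+(\sup r)/(c_2c)$, and $y_0$ does not depend on $\hmu$. Take $\hmu$ so small that $\eps:=a_3\hmu y_0/r_1^-<1$, and put $\zeta=(1-\eps)/y$. From $c_4\le b_2r_1^-$ and \eqref{square} we get, for large $t$,
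\[
u'\ge r_1^-u(\zeta-u)\ge r_1^-u^2\Big(1-\frac u\zeta\Big),\qquad\text{so}\qquad
uy\ge(1-\eps)\Big(1+\frac{d}{dt}\frac1{r_1^-u}\Big).
\]
Since $1/u>0$, for large $t_1$ this gives
\[
\int_{t_1}^tc_3\uN y\,d\tau\ge(1-\eps)\frac{c_3}{b_1}t-C.
\]
Keeping this term of \eqref{w} in the derivation of \eqref{west}, we obtain
\[
w(t)\le C+\int_{t_1}^t\Big(r-R_*(\hmu)-(1-\eps)\frac{c_3}{b_1}\Big)\,d\tau .
\]
For small $\hmu$ the right-hand side tends to $-\infty$.

\emph{The converse.} If $R^\sharp=c_2I_*+c_3/b_1$, use Theorem \ref{thm:opt}(b). Otherwise $R^\sharp$ is attained at some $T_1>0$. After decreasing $R$, we may assume that
\begin{equation}\label{two}
c_2J(T_1)+c_3W(T_1)<R(1-b_2T_1),\qquad R<c_2I_*+c_3/b_1 .
\end{equation}
Take $r_1=r_1^-$, $r_2=R$ and $r_3=\hat r_3(J(T_1))$. The function $\Gamma_1(z)=\beta/z+r_3(1-b_3z)-k_1$ is strictly decreasing, and
\[
\Gamma_1(J(T_1))=\gamma(T_1),\qquad r_1(1-b_1W(T_1))\le c_4T_1 .
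\]

Suppose first that $\gamma(T_1)>0$, so that $q(T)\ge\gamma(T_1)$ for $T\ge T_1$. For small $\eta>0$, the field $F$ points strictly inward on the three faces of
\[
\{T\ge T_1,\ N\le W(T_1)+\eta,\ I\le J(T_1)+\eta\}.
\]
Any positive, spatially constant solution starting in this set has the required property.

Suppose now that $\gamma(T_1)=0$, so that $J(T_1)=I_*$. Take $\mathcal K$ with $M_3>I_*+1$, a core $B$ with $|B|=\eps|\Omega|$, and $P=(P_B,P_B,P_\emptyset)$. A state of \eqref{cell} consists of the values $(N_B,T_B)$ in $B$, the values $(N_o,T_o)$ outside $B$, and one value $I$. Each pair satisfies $N'=F_1$, $T'=F_2$, and
\[
I'=I\big(\Gamma_1(I)-\eps q(T_B)-(1-\eps)q(T_o)\big).
\]
Let $\mathcal D$ be the compact set of $\mathcal K$-valued states such that
\begin{equation}\label{trap}
T_B\ge T_1,\quad N_B\le W(T_1)+\eta,\quad T_o\le\eps,\quad N_o\ge\frac1{b_1}-\eta,\quad|I-I_*|\le\eta .
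\end{equation}
Choose first $\eta>0$ small and then $\eps>0$ small. By \eqref{two}, the following inequalities hold on the corresponding faces of $\mathcal D$:
\begin{align*}
T_B'/T_B&\ge R(1-b_2T_1)-c_2(I_*+\eta)-c_3(W(T_1)+\eta)>0,\\
N_B'/N_B&\le-r_1b_1\eta<0,\\
T_o'/T_o&\le R-c_2(I_*-\eta)-c_3(1/b_1-\eta)<0,\\
N_o'/N_o&\ge r_1b_1\eta-c_4\eps>0,\\
\pm I'/I&\le\pm\Gamma_1(I_*\pm\eta)+C\eps<0\qquad\text{at }I=I_*\pm\eta .
\end{align*}
Hence a solution of \eqref{cell} starting in $\mathcal D$ at time $0$ satisfies \eqref{trap} strictly for all $t>0$. By compactness, at $t=1$ it does so with a margin independent of the starting point.

By Lemma \ref{lem:cell}, we can therefore fix $k$ such that $PZ^0\in\mathcal D$ implies $PZ^k(1)\in\mathcal D$, for every $\mathcal K$-valued $Z^0$. The system is autonomous, so this step can be iterated. Start from a state in $\mathcal D$ with positive components. Then the mean of $T(j)$ over $B$ is at least $T_1$ for every $j\in\mathbb N$.
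\end{proof}

\begin{example}\label{ex}
Let
\[
b_1=b_2=b_3=c_1=c_2=c_3=k_1=\alpha=\beta=r_1^\pm=r_3^\pm=1,\qquad c_4=4,\qquad\rho=18,
\]
and take $s=1$ and $r_2=R\in(4/3,2)$. On $[0,1]$ we have $q(T)\le-8T$, $J\equiv1$ and $W(T)=(1-4T)_+$. Thus $R^\sharp=4/3$, attained at $T_1=1/4$, and \eqref{two} holds. The proof above gives time-independent diffusion coefficients for which a tumor survives.

On the other hand, consider any drug-free, spatially constant solution with $N_0,T_0,I_0>0$. It is bounded and eventually satisfies $T\le1$. From then on,
\[
\frac{d}{dt}\ln\frac{T}{N\sqrt I}=R(1-T)-1+4T+\frac{q(T)}2-\frac12\Big(I+\frac1I\Big)\le R-2<0 .
\]
So its tumor component decays exponentially. In this example the survival of the tumor is a purely spatial effect.
\end{example}

\section{Conclusion}\label{sec4}

For a positive immune source and a decaying injection, the time average of the reproduction bound gives an explicit condition for exponential elimination. Its constant is optimal over all non-negative data. For drug-free solutions, the comparison system \eqref{env} describes exactly the worst case over all admissible coefficients. A threshold computed from spatially constant solutions can be too optimistic, since diffusion may dilute the immune response to a localized tumor.

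Three questions are left open. We do not claim that Theorem \ref{thm:main}(b) is optimal when the drug persists. For $N_0\not\equiv0$ we have found the optimal pointwise threshold for all parameters, but the optimal averaged threshold only in the cases listed after Theorem \ref{thm:normal}, or when $R^\sharp=R_*$. Finally, the optimality statements of Section \ref{sec3} range over all diffusion coefficients, and for a prescribed diffusion the threshold may be larger.

\appendix

\section{Proof of Lemma \ref{lem:drug}}\label{appA}

We use Stampacchia's truncation method \cite{Sta65}. Let $V>0$ be any upper bound for $v$ on $S\times(t_0,\infty)$, and put $u=U-e^{-k_0(t-t_0)}\|U(t_0)\|_\infty$. Then $u(t_0)\le0$, and in the weak sense
\[
u_t-\nabla\cdot(d_4\nabla u)\le-k_0u,\qquad d_4\partial_\nu u\le V .
\]
For $\ell\ge0$, set $u_\ell=(u-\ell)_+$ and $\varphi(\ell)=\sup_{t\ge t_0}|\{u(t)>\ell\}|$. All constants below depend only on $\Omega,\delta_0,k_0$. Testing with $u_\ell$ and using the trace inequality in $W^{1,1}(\Omega)$, we find
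\[
\frac12\frac{d}{dt}\|u_\ell\|_2^2+c\|u_\ell\|_{H^1}^2\le V\int_Su_\ell\le CV\varphi(\ell)^{1/2}\|u_\ell\|_{H^1}.
\]
Fix $p>2$ with $H^1(\Omega)\subset L^p(\Omega)$, and let $\sigma=1-2/p$. H\"older's inequality gives $\|u_\ell\|_2^2\le C\varphi(\ell)^\sigma\|u_\ell\|_{H^1}^2$. If $\varphi(\ell)>0$, Young's inequality now yields
\[
\frac{d}{dt}\|u_\ell\|_2^2+c\,\varphi(\ell)^{-\sigma}\|u_\ell\|_2^2\le CV^2\varphi(\ell).
\]
Since $u_\ell(t_0)=0$, we get $\|u_\ell(t)\|_2^2\le C_1V^2\varphi(\ell)^{1+\sigma}$ for all $t\ge t_0$. This is also true when $\varphi(\ell)=0$. Therefore
\[
(\ell'-\ell)^2\varphi(\ell')\le C_1V^2\varphi(\ell)^{1+\sigma},\qquad\ell'>\ell\ge0 .
\]
Let $C_0^2=4^{1+1/\sigma}C_1|\Omega|^\sigma$ and $\ell_j=C_0V(1-2^{-j})$. By induction, $\varphi(\ell_j)\le4^{-j/\sigma}|\Omega|$. Hence $\varphi(C_0V)=0$, which is the stated estimate. The bound for $\mu$ follows from $m\le U$ by letting first $t\to\infty$ and then $t_0\to\infty$. \qed

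\section{Proof of Lemma \ref{lem:cell}}\label{appB}

Let $B$ be a core, and let $E_k(t)$ be the self-adjoint semigroup associated with the form $\int_\Omega d_B^k|\nabla u|^2$ on $H^1(\Omega)$. We first show that
\begin{equation}\label{omega}
\omega_k(t):=\sup_{\|f\|_\infty\le1}\|E_k(t)f-P_Bf\|_2\to0\qquad\text{as }k\to\infty,\text{ for each }t>0 .
\end{equation}
Let $u(t)=E_k(t)f$ with $\|f\|_\infty\le1$. Then $|u|\le1$ and $\int_\Omega u(t)=\int_\Omega f$. The energy identity and the monotonicity of the Dirichlet integral give
\[
\int_0^t\!\!\int_\Omega d^k_B|\nabla u|^2\le\frac{|\Omega|}2,\qquad\int_\Omega d_B^k|\nabla u(t)|^2\le\frac{|\Omega|}{2t}.
\]
Apply Poincar\'e's inequality on $B\setminus\overline{\Sigma_k}$ and on $\Omega\setminus\overline B$, where $d_B^k=k$. The constants are independent of $k$. Since $P_B$ is an orthogonal projection,
\[
\|u(t)-P_Bu(t)\|_2\le C(kt)^{-1/2}+2|\Sigma_k|^{1/2}.
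\]
Next let $\chi_k=\min\{1,k(\ell-|x-x_0|)_+\}$. Then $\int_\Omega d_B^k|\nabla\chi_k|^2=|\Sigma_k|$. Testing the equation for $u$ with $\chi_k$ and using the Cauchy--Schwarz inequality, we obtain
\[
\Big|\int_B(u(t)-f)\,dx\Big|\le\big(t|\Omega||\Sigma_k|\big)^{1/2}+2|\Sigma_k| .
\]
By conservation of mass, the same bound holds on $\Omega\setminus B$. Since $|\Sigma_k|\to0$, these estimates prove \eqref{omega}. For $B=\emptyset$, Poincar\'e's inequality on $\Omega$ suffices. In all cases $\omega_k\le2|\Omega|^{1/2}$.

For the nonlinear problem we may take $t_0=0$. Replace $F(t,Z)$ by $F(t,\pi Z)$, where $\pi$ is the nearest-point projection onto $\mathcal K$. The new nonlinearity is bounded and globally Lipschitz, so $Z^k$ and $Y$ exist globally and are unique. We have $F_i\ge0$ on the lower $i$th face of $\mathcal K$ and $F_i\le0$ on the upper one. Testing with the parts of $Z_i^k$ below and above these faces shows that $Z^k$ stays in $\mathcal K$. Thus it solves the original system.

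Let $E_k$ now act componentwise, and let $\omega_k$ be the largest of the three quantities in \eqref{omega}. Subtract the identities
\[
Z^k(t)=E_k(t)Z^0+\int_0^tE_k(t-\tau)F(\tau,Z^k)\,d\tau,\qquad
Y(t)=PZ^0+\int_0^tPF(\tau,\pi Y)\,d\tau .
\]
This gives
\[
\|Z^k(t)-Y(t)\|_2\le C\omega_k(t)+C\int_0^t\omega_k(\tau)\,d\tau+C\int_0^t\|Z^k(\tau)-Y(\tau)\|_2\,d\tau ,
\]
with $C$ independent of $k$ and $Z^0$. Gronwall's lemma and dominated convergence give the asserted uniform convergence. Finally, $Y(t)$ takes values in $\mathcal K$, being an $L^2$ limit of such functions. Hence $Y$ solves \eqref{cell}. \qed

\begin{thebibliography}{KMTP94}

\bibitem[AL00]{AL00}
S.~Ahmad and A.~C. Lazer.
\newblock Average conditions for global asymptotic stability in a nonautonomous Lotka--Volterra system.
\newblock {\em Nonlinear Anal.}, 40:37--49, 2000.

\bibitem[AS67]{AS67}
D.~G. Aronson and J.~Serrin.
\newblock Local behavior of solutions of quasilinear parabolic equations.
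\newblock {\em Arch. Rational Mech. Anal.}, 25:81--122, 1967.

\bibitem[ASR17]{ASR17}
F.~Ansarizadeh, M.~Singh, and D.~Richards.
\newblock Modelling of tumor cells regression in response to chemotherapeutic treatment.
\newblock {\em Appl. Math. Model.}, 48:96--112, 2017.

\bibitem[CP94]{CP94}
A.~N. Carvalho and A.~L. Pereira.
\newblock A scalar parabolic equation whose asymptotic behavior is dictated by a system of ordinary differential equations.
\newblock {\em J. Differential Equations}, 112:81--130, 1994.

\bibitem[CS77]{CS77}
E.~D. Conway and J.~A. Smoller.
\newblock A comparison technique for systems of reaction-diffusion equations.
\newblock {\em Comm. Partial Differential Equations}, 2:679--697, 1977.

\bibitem[dMS81]{dMS81}
P.~de~Mottoni and A.~Schiaffino.
\newblock Competition systems with periodic coefficients: a geometric approach.
\newblock {\em J. Math. Biol.}, 11:319--335, 1981.

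\bibitem[DPR01]{DR01}
L.~G. de~Pillis and A.~Radunskaya.
\newblock A mathematical tumor model with immune resistance and drug therapy: an optimal control approach.
\newblock {\em J. Theor. Med.}, 3:79--100, 2001.

\bibitem[DPR03]{DR03}
L.~G. de~Pillis and A.~Radunskaya.
\newblock The dynamics of an optimally controlled tumor model: a case study.
\newblock {\em Math. Comput. Modelling}, 37:1221--1244, 2003.

\bibitem[Fus87]{Fus87}
G.~Fusco.
\newblock On the explicit construction of an ODE which has the same dynamics as a scalar parabolic PDE.
\newblock {\em J. Differential Equations}, 69:85--110, 1987.

\bibitem[IMNY98]{IMNY98}
M.~Iida, T.~Muramatsu, H.~Ninomiya, and E.~Yanagida.
\newblock Diffusion-induced extinction of a superior species in a competition system.
\newblock {\em Japan J. Indust. Appl. Math.}, 15:233--252, 1998.

\bibitem[KMTP94]{KMTP94}
V.~A. Kuznetsov, I.~A. Makalkin, M.~A. Taylor, and A.~S. Perelson.
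\newblock Nonlinear dynamics of immunogenic tumors: parameter estimation and global bifurcation analysis.
\newblock {\em Bull. Math. Biol.}, 56:295--321, 1994.

\bibitem[LY26]{LY26}
X.~Liu and H.-M. Yin.
\newblock On a mathematical model describing chemotherapeutic drug treatment for tumor cells.
\newblock arXiv:2602.04025, 2026.

\bibitem[MTY24]{MTY24}
J.~Morgan, B.~Q. Tang, and H.-M. Yin.
\newblock Existence, stability and optimal drug dosage for a reaction-diffusion system arising in a cancer treatment.
\newblock arXiv:2408.02227, 2024.

\bibitem[Sta65]{Sta65}
G.~Stampacchia.
\newblock Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus.
\newblock {\em Ann. Inst. Fourier}, 15:189--257, 1965.

\bibitem[Wil72]{Wil72}
J.~C. Willems.
\newblock Dissipative dynamical systems. Part I: General theory.
\newblock {\em Arch. Rational Mech. Anal.}, 45:321--351, 1972.

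\bibitem[Yin22]{Yin22}
H.-M. Yin.
\newblock On a mathematical model arising from an optimal chemotherapeutic drug treatment for tumor cells.
\newblock arXiv:2212.05146, 2022.

\end{thebibliography}
\end{document}
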